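# Inapproximability of Smallest Common Distinguishing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernau's learners for regular languages are biased by a distinguishing function. He asked how hard it is to find a function of smallest range whose language class contains $r$ given regular languages, and he conjectured NP-hardness. For languages given by deterministic automata, with $r$ part of the input, we show that the decision problem is NEXP-complete. Over an unbounded alphabet, the optimum is NEXP-hard to approximate within $2^{r^{1-\varepsilon}}$. This holds even for three-state automata each of which needs only two values on its own, so that $2^r$ values always suffice. For binary automata with $s$ states in total, the best ratio within which the optimum can be estimated in deterministic polynomial time is $2^{s/(\log s)^{\Theta(1)}}$, without any complexity assumption. Finally, for each fixed $r\ge1$, the problem is NP-complete, and for $n$-state binary automata it is NP-hard to tell range at most $n^{\varepsilon}$ from range at least $n^{r-\varepsilon}$.

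## 1 Introduction

A learner that sees only positive examples cannot identify every regular language in the limit [12], so it needs a bias. Fernau [8] made this bias a parameter. Each *distinguishing function* $f$ determines an identifiable class $f$-DL, and Angluin's $k$-reversible languages [1] are one such class. In [9], he proved that the learner for $f$-DL converges on every regular language, namely to its least superset in $f$-DL.

This leaves the choice of $f$. For a user who knows some typical languages $L_1,\dots,L_r$, the proposal in [9] is the product of their Nerode functions. Its range may be very large, and the time bound of the learner grows with the range. Fernau therefore posed two problems.

- **Problem 1($r$).** Given $L_1,\dots,L_r$, find a distinguishing function $f$ of smallest range such that every $L_j$ is in $f$-DL.
- **Problem 2.** Given $f$ and $L$, find a distinguishing function $g$ of smallest range such that $L\in(f\times g)$-DL.

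He expected both to be NP-hard, the first even for $r=1$. We know of no earlier solution.

We determine the complexity of both problems, with languages given by deterministic automata. We also show that the worst-case guarantee of the product can hardly be improved by an efficient algorithm. Let $\rho$ be the optimum of Problem 1($r$), and let $\varepsilon>0$ be small and fixed.

1. If $r$ is part of the input, deciding $\rho\le K$ is NEXP-complete. Approximation within $2^{r^{1-\varepsilon}}$ is NEXP-hard for three-state automata over an unbounded alphabet, even when $\rho\le2^r$ is guaranteed. Approximation within $2^{s^{1-\varepsilon}}$ is NEXP-hard for binary automata with $s$ states in total (Theorem 17).
2. For some constant $c$, no deterministic polynomial-time algorithm estimates $\rho$ within $2^{s/(\log s)^c}$ on binary automata. This is unconditional. The product of the distinct input automata achieves $2^{O(s(\log\log s)^2/\log s)}$ (Theorem 18 and Proposition 19).
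3. For each fixed $r$, the decision version of Problem 1($r$) is NP-complete, as is that of Problem 2. For $n$-state binary automata, the product has at most $(n+1)^r$ values, and it is NP-hard to tell $\rho\le n^\varepsilon$ from $\rho\ge n^{r-\varepsilon}$ (Theorem 20 and Corollary 21).

The closest earlier work concerns a single, explicitly given specification. Minimizing an incompletely specified machine is NP-complete [20], as is finding a smallest automaton consistent with a sample [13]. The latter optimum cannot be approximated within any polynomial in the optimum unless P = NP [22], nor within $N^{1-\varepsilon}$ for samples of size $N$ unless NP = RP [5]. See [6] for recent results on restricted samples. All these problems lie in NP. For implicit specifications, exponential lower bounds on the size of implementations are known [15]. Intersection nonemptiness for a list of automata is PSPACE-complete [14], and many NP-complete graph problems become NEXP-complete when the graph is described by a circuit [19].

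Two obstacles separate these facts from our results. First, the given automata do not communicate, so one of them cannot declare an input irrelevant for the others. We arrange instead that incorrect computations of a circuit contribute little to the range. Second, the chromatic numbers of the relevant graph powers grow only at the rate of the *fractional* chromatic number [18]. That rate can be computed in exponential time for graphs described by circuits, so graph powers do not amplify an NEXP-hard gap. We prove that interleaving languages does amplify the *integral* chromatic number.

Section 2 fixes notation, and Section 3 restates the problem in terms of conflicts. Section 4 proves the interleaving theorem, and Section 5 turns circuits into lists of three-state automata. Section 6 combines the two. Section 7 treats a fixed number of languages, and Section 8 discusses consequences and open questions.

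## 2 General definitions

We write $[k]=\{1,\dots,k\}$, $\lambda$ for the empty word, $\mathrm{Pref}(L)$ for the set of prefixes of words in $L$, and $u^{-1}L=\{v\mid uv\in L\}$. The symbol $\log$ denotes the binary logarithm. All automata are deterministic, and their transition functions may be partial. A *binary* automaton has the alphabet $\{0,1\}$. EXP and NEXP denote deterministic and nondeterministic time $2^{n^{O(1)}}$.

**Definition 1** A map $f$ on $T^*$ with finitely many values is a *distinguishing function* if $f(u)=f(u')$ implies $f(uv)=f(u'v)$ for all $u,u',v\in T^*$. We write $|f|$ for its number of values.

Equivalently, $f(w)$ is the state reached on $w$ by some complete finite automaton, and this is how distinguishing functions are represented. The product $f\times g$ maps $w$ to $(f(w),g(w))$.

The reader may take the following characterization as the definition of $f$-DL.

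**Theorem 2** ([8]; see [9, Section 6]) *A regular language $L$ lies in $f$-DL iff $f(u)=f(u')$ and $uv,u'v\in L$ always imply $u^{-1}L=u'^{-1}L$.*

An *instance* is a list $\mathcal L=(L_1,\dots,L_r)$ of languages over a common alphabet, given by automata with $n_1,\dots,n_r$ states. We put $s=n_1+\dots+n_r$. Numbers are written in binary.

## 3 Conflicts

**Definition 3** Two words $u,u'$ *conflict in* $L$ if $u^{-1}L$ and $u'^{-1}L$ are different but not disjoint. They conflict in $\mathcal L$ if they conflict in some member of $\mathcal L$. A distinguishing function is *admissible* for $\mathcal L$ if it gives different values to any two conflicting words. The least $|f|$ of an admissible $f$ is denoted by $\rho(\mathcal L)$.

By Theorem 2, $\rho(\mathcal L)$ is the optimum of Problem 1($r$).

An algorithm *approximates $\rho$ within $\alpha$* if it outputs a number between $\rho$ and $\alpha\rho$. Thus our lower bounds do not rest on the time needed to write down a large automaton. Approximation within $\alpha$ is *hard* for a complexity class if every language of the class reduces in polynomial time to telling $\rho(\mathcal L)\le K$ from $\rho(\mathcal L)>\alpha K$.

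**Lemma 4** *We have $\rho(\mathcal L)\le\prod_j\rho(L_j)\le\prod_j(n_j+1)\le2^s$. Deciding $\rho(\mathcal L)\le K$ is in NEXP, and it is in NP for fixed $r$.*

**Proof.** A product of functions admissible for the individual $L_j$ is admissible for $\mathcal L$. The automaton for $L_j$, completed by a sink, defines a function admissible for $L_j$. This gives the inequalities.

For the decision problem, guess a complete automaton with at most $\min(K,\prod_j(n_j+1))$ states, defining a function $f$. For each $j$, compute the reachable pairs consisting of a value of $f$ and a state of the $j$th automaton. Check that two states paired with the same value always accept equal or disjoint languages. The time is polynomial in the sizes of the instance and the guess. □

Our hard instances consist of very simple automata, which are reversible in the sense of Pin [21].

**Definition 5** An automaton with states $*,0,1$, initial state $*$ and final states $0,1$ is *elementary* if:

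1. every letter acts as a partial injection on the states;
2. the states $0$ and $1$ accept different languages;
3. there is a distinguishing function $\beta:T^*\to\{0,1\}$ such that $\beta(w)=b$ whenever $w$ leads to the final state $b$.

**Lemma 6** *Let $L$ be accepted by an elementary automaton. Every word leading to $0$ conflicts with every word leading to $1$, and a distinguishing function separating all these pairs is admissible for $L$. In particular, $\rho(L)\le2$.*

**Proof.** The two quotients of such a pair contain $\lambda$ and are different. Now let $f$ separate all such pairs, and suppose $f(u)=f(u')$ and $uv,u'v\in L$. Then $f(uv)=f(u'v)$, so $uv$ and $u'v$ lead to the same final state. By injectivity, $u$ and $u'$ lead to the same state. The last assertion follows by taking $f=\beta$. □

The next lemma lets us pass to two letters.

**Lemma 7** *Let $\mathcal L$ be a list over $\Sigma$. Let $\kappa:\Sigma\to\{0,1\}^b$, $b\ge1$, be injective, and extend it to a morphism. Then*
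$$\rho(\mathcal L)\le\rho(\kappa(\mathcal L))\le2^b\rho(\mathcal L).$$

**Proof.** We have $\kappa(u)^{-1}\kappa(L)=\kappa(u^{-1}L)$. Hence $\kappa$ preserves conflicts, and if $g$ is admissible for $\kappa(\mathcal L)$, then $g\circ\kappa$ is admissible for $\mathcal L$.

Conversely, let $f$ be admissible for $\mathcal L$. Add dummy letters to $\Sigma$ so that $\kappa$ becomes a bijection onto $\{0,1\}^b$, and let $f$ ignore them. Words containing a dummy letter have empty quotients, so $f$ remains admissible. Each binary word has a unique form $\kappa(u)p$ with $|p|<b$. The map $g(\kappa(u)p)=(f(u),p)$ is distinguishing, and $|g|\le2^b|f|$. If $\kappa(u)p$ and $\kappa(u')p$ conflict in $\kappa(L)$, then $u$ and $u'$ conflict in $L$. So $g$ is admissible. □

## 4 Interleaving

Let $\mathcal L$ be a list over $T$, and let $t\ge1$. For $0\le k\le t$, put $\Sigma_k=[k]\times T$. Let $h_i:\Sigma_t^*\to T^*$ be the morphism that maps $(i,a)$ to $a$ and erases all other letters. The list $\mathcal L^{[t]}$ consists of the $rt$ languages $h_i^{-1}(L_j)$, where $i\in[t]$ and $j\in[r]$.

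An automaton for $h_i^{-1}(L)$ arises from one for $L$ by letting all letters outside $\{i\}\times T$ act as the identity. This preserves elementary automata. Moreover,
$$w^{-1}h_i^{-1}(L)=h_i^{-1}\bigl(h_i(w)^{-1}L\bigr).$$
Since $h_i$ is onto, $w$ and $w'$ conflict in $h_i^{-1}(L)$ iff $h_i(w)$ and $h_i(w')$ conflict in $L$.

**Definition 8** A *return word* of $\mathcal L$ is a word $w$ with $w^{-1}L_j=L_j$ for all $j$. Let $W$ be the monoid of return words. We write $\chi(\mathcal L)$ for the least number of conflict-free sets of words that cover $\mathrm{Pref}(W)$.

The next proof uses inputs without net effect to drive an automaton into a stable region. A related device appears in the work of Ganguly [11] and of Li, Nguyen and Woodruff [16] on data streams.

**Theorem 9** *For every list $\mathcal L$ and every $t\ge1$,*
$$\chi(\mathcal L)^t\le\rho(\mathcal L^{[t]})\le\rho(\mathcal L)^t.$$

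**Proof.** If $g$ is admissible for $\mathcal L$, then $(g\circ h_1)\times\dots\times(g\circ h_t)$ is admissible for $\mathcal L^{[t]}$. This proves the upper bound.

Let $f$ be admissible for $\mathcal L^{[t]}$, and write $\chi=\chi(\mathcal L)$. Let $W_k$ be the monoid of all $y\in\Sigma_k^*$ with $h_i(y)\in W$ for $i\le k$. We prove the following claim by induction on $k$.

> If $x\in\Sigma_t^*$ satisfies $h_i(x)\in W$ for all $i\le k$, then $f$ takes at least $\chi^k$ values on $x\,\mathrm{Pref}(W_k)$.

The case $k=0$ is trivial, and the case $k=t$, $x=\lambda$ gives the theorem. Let $k\ge1$. For $w\in\Sigma_t^*$, define
$$B(w)=\{h_k(w')\mid w'\in\Sigma_t^*,\ f(w')=f(w)\}.$$
This set depends only on $f(w)$, so there are finitely many such sets. It contains $h_k(w)$, and it is conflict-free because $f$ is admissible. Furthermore,
$$B(w)\subseteq B(wy)\qquad\text{for }y\in\Sigma_{k-1}^*, \tag{1}$$
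since $f(w')=f(w)$ implies $f(w'y)=f(wy)$, while $h_k(w'y)=h_k(w')$.

For $u\in\mathrm{Pref}(W)$, let $\tilde u$ be its copy over $\{k\}\times T$. Choose $y_u\in W_{k-1}$ such that $B(x\tilde uy_u)$ is maximal under inclusion among the sets $B(x\tilde uy)$ with $y\in W_{k-1}$. Put $x_u=x\tilde uy_u$ and $B_u=B(x_u)$.

Let $y\in\mathrm{Pref}(W_{k-1})$, say $yy'\in W_{k-1}$. By (1),
$$B_u\subseteq B(x_uy)\subseteq B(x_uyy').$$
As $y_uyy'\in W_{k-1}$, maximality forces equality throughout. Thus $B$ is constantly $B_u$ on the set $X_u=x_u\mathrm{Pref}(W_{k-1})$. By induction, $f$ takes at least $\chi^{k-1}$ values on $X_u$. Also, $X_u\subseteq x\,\mathrm{Pref}(W_k)$: if $uv\in W$, then $\tilde uy_uyy'\tilde v\in W_k$.

Since $h_k(x)$ is a return word, $h_k(x)u$ and $u$ have the same quotient in every $L_j$. Hence $\{v\mid h_k(x)v\in B_u\}$ is conflict-free, and it contains $u$. These sets cover $\mathrm{Pref}(W)$, so at least $\chi$ of the $B_u$ are different. If $B_u\ne B_{u'}$, then $f(X_u)$ and $f(X_{u'})$ are disjoint. This gives at least $\chi\cdot\chi^{k-1}$ values. □

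The following example shows that the theorem does not follow from colouring the conflicts alone.

**Example 10** For a graph $G=(V,E)$, take the states $V\cup\{*\}$, with $*$ initial and the only final state. For $v\in V$, a letter $v$ leads from $*$ to $v$, and a letter $\bar v$ leads back. Each edge is a letter leading from both its endpoints to $*$. Two words conflict in the accepted language $L$ iff they lead to adjacent vertices. So $\chi(L)$ is at least the chromatic number $\chi(G)$. For any proper colouring, the colour of the last letter from $V$ gives an admissible function. Hence $\rho(L^{[t]})=\chi(G)^t$.

For the five-cycle, this is $3^t$. In contrast, $O(t)(5/2)^t$ colours suffice to separate all conflicting words, because that many random products of maximum independent sets cover $V^t$ with positive probability.

## 5 Circuits as lists of languages

A *pattern* is an element of $\{0,1,*\}^m$. A point of $\{0,1\}^m$ *extends* a pattern if it agrees with it in all positions not marked $*$. If no two patterns of a set have opposite bits in the same position, then the whole set has a common extension.

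A *pattern circuit* $\Gamma$ is a Boolean circuit of input gates, binary AND gates and NOT gates, with $2m$ distinct designated gates $o_{j,b}$, where $j\in[m]$ and $b\in\{0,1\}$. We require that $o_{j,0}$ and $o_{j,1}$ never both evaluate to $1$. An input produces the pattern $c$ with $c_j=b$ if $o_{j,b}$ evaluates to $1$, and $c_j=*$ if neither gate does. Let $C(\Gamma)$ be the set of patterns produced. Let $\tau(\Gamma)$ be the least size of a set $H\subseteq\{0,1\}^m$ containing an extension of every pattern in $C(\Gamma)$.

We first express computations as exact covers, in the usual way. Let $U$ be the set of all gates and wires of $\Gamma$. A *row* $R$ consists of a gate, values for its incoming wires, and the resulting value of the gate. An input gate has one row for each of its two values. Let $U(R)\subseteq U$ consist of

- the gate of $R$,
- those incoming wires to which $R$ gives the value $0$, and
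- all outgoing wires, if $R$ gives its gate the value $1$.

**Lemma 11** *A sequence of rows covers each element of $U$ exactly once iff it lists, in some order, the rows of a computation of $\Gamma$.*

**Proof.** The gates are covered exactly once iff there is one row per gate. A wire is then covered by its source iff the source has value $1$, and by its target iff the target reads $0$ on it. So it is covered exactly once iff its two ends agree. □

Put $q=2(|U|+m)$ and $D=q|U|$. The alphabet $T$ consists of

- all rows,
- letters $\mathsf{flip}_{e,k}$ for $e\in U$ and $k\in[q]$,
- letters $\mathsf{drop}_{j,b}$ for $j\in[m]$ and $b\in\{0,1\}$, and
- a letter $\#$.

The list $\mathcal L_\Gamma$ is given by automata $A_{e,k}$ for $e\in U$, $k\in[q]$, and $O_j$ for $j\in[m]$. Each has the initial state $*$ and the final states $0,1$. A letter listed for an automaton in the table has only the transitions shown. All other letters act as the identity.

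| automaton | letter | transitions |
|---|---|---|
| $A_{e,k}$ | a row $R$ with $e\in U(R)$ | $*\mapsto0$ |
| $A_{e,k}$ | $\mathsf{flip}_{e,k}$ | $0\mapsto1$, $1\mapsto0$ |
| $A_{e,k}$ | $\#$ | $0\mapsto*$ |
| $O_j$ | a row giving $o_{j,b}$ the value $1$ | $*\mapsto b$ |
| $O_j$ | $\mathsf{drop}_{j,b}$ | $b\mapsto*$ |
| $O_j$ | $\#$ | $*\mapsto*$ |

The list can be computed from $\Gamma$ in polynomial time.

**Lemma 12** *All these automata are elementary.*

**Proof.** Injectivity is visible in the table.

In $A_{e,k}$, take a row $R$ with $e\in U(R)$. The word $\#R$ is accepted from $0$ but not from $1$. For $\beta$, take a bit that is set to $0$ by each such row and is toggled by $\mathsf{flip}_{e,k}$.

In $O_j$, take a row $R$ giving $o_{j,0}$ the value $1$. The word $\mathsf{drop}_{j,0}R$ is accepted from $0$ but not from $1$. For $\beta$, take a bit that is set to $b$ by each row giving $o_{j,b}$ the value $1$. □

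After a correct computation, an admissible function must store one bit for each of the $D$ automata $A_{e,k}$. After an incomplete or incorrect one, at least $q$ of these bits are not needed. This saving pays for checking the computation.

**Theorem 13** *For every pattern circuit $\Gamma$,*
$$2^D\tau(\Gamma)\le\chi(\mathcal L_\Gamma)\le\rho(\mathcal L_\Gamma)\le2^D(\tau(\Gamma)+1).$$

**Proof.** The middle inequality holds for every list, since the classes of an admissible function are conflict-free.

*Lower bound.* For $c\in C(\Gamma)$, let $w_c$ list the rows of a computation producing $c$. For $p\in\{0,1\}^{U\times[q]}$, let $z_p$ list the letters $\mathsf{flip}_{e,k}$ with $p(e,k)=1$. By Lemma 11, the word $w_cz_p$ leads $A_{e,k}$ to $p(e,k)$ and $O_j$ to $c_j$. Now append $z_p$, then the letters $\mathsf{drop}_{j,c_j}$ for $c_j\ne*$, and then $\#$. All automata return to $*$, so $w_cz_p$ is a prefix of a return word.

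By Lemma 6, the words $w_cz_p$ in one conflict-free set all have the same $p$, and their patterns $c$ have a common extension. So each of the $2^D$ choices of $p$ needs at least $\tau(\Gamma)$ sets of its own.

*Upper bound.* Let $H$ attain $\tau(\Gamma)$, and fix an extension in $H$ for each pattern of $C(\Gamma)$. We describe a complete automaton with states $(\mu,p,c)$. Here $\mu:U\to\{0,1,2\}$, the component $p$ holds a bit $p(e,k)$ for each pair with $\mu(e)=1$ and $k\in[q]$, and $c$ is a pattern. Initially $\mu\equiv0$ and $c=*^m$.

The letter $\#$ leads to the initial state. The letters $\mathsf{drop}_{j,b}$ have no effect. The letter $\mathsf{flip}_{e,k}$ toggles $p(e,k)$ if $\mu(e)=1$, and has no effect otherwise. A row $R$ causes three steps.

1. For every $e\in U(R)$, replace $\mu(e)$ by $\min(2,\mu(e)+1)$. If the new value is $1$, create the bits $p(e,k)=0$ for $k\in[q]$. If it is $2$, discard these bits.
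2. If $R$ gives some $o_{j,b}$ the value $1$, set $c_j=b$.
3. If now $\mu\equiv1$, replace $c$ by its fixed extension in $H$.

Call the part of the input after the last $\#$, or the whole input if there is none, the *current round*. A replacement in step 3 happens at most once per round, because any further row makes some counter equal to $2$. When it happens, the rows of the round form a computation by Lemma 11, and $c$ is the pattern of that computation. So step 3 is well defined on reachable states, and every reachable state with $\mu\equiv1$ has $c\in H$.

There are thus at most $2^D\tau(\Gamma)$ reachable states with $\mu\equiv1$. Every other state holds at most $D-q$ bits in $p$, so the number of other states is at most
$$3^{|U|}\cdot2^{D-q}\cdot3^m\le2^D.$$

Let $f(w)=(\mu,p,c)$ be the state reached on $w$. It remains to check that $f$ is admissible. Any automaton of the list whose run on $w$ is defined starts the current round in state $*$.

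If $w$ leads $A_{e,k}$ to a final state $b$, then the round contains exactly one row covering $e$. The number of later letters $\mathsf{flip}_{e,k}$ has parity $b$. Hence $\mu(e)=1$ and $p(e,k)=b$.

If $w$ leads $O_j$ to a final state $b$, then the round contains a row that sets $c_j$ in step 2, and the last such row sets it to $b$. Step 3 changes only entries equal to $*$. Hence $c_j=b$.

Thus, for each automaton of the list, $f$ separates the words leading to $0$ from those leading to $1$. By Lemma 6, $f$ is admissible. □

## 6 Approximation

We use the scaled-up PCP theorem, which builds on [4, 3].

**Theorem 14** (see [2, Theorem 11.8]) *For every $Z\in\mathrm{NEXP}$, there are a constant $k\ge1$ and a polynomial-time verifier as follows. On input $x$, it draws a random string of length $d\ge1$, polynomial in $|x|$. It computes $k$ addresses, reads the bits of a proof at these addresses, and accepts or rejects. If $x\in Z$, some proof is always accepted. If $x\notin Z$, every proof is accepted with probability at most $1/2$.*

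The next proof combines the graph of Feige et al. [7] with a separating system in the sense of Friedman, Graham and Ullman [10].

**Lemma 15** *For every $Z\in\mathrm{NEXP}$, there are a rational $\delta\in(0,1)$ and a polynomial-time map from words $x$ to pattern circuits $\Gamma$ and positive integers $K_0$ such that*
$$x\in Z\ \Rightarrow\ \tau(\Gamma)+1\le K_0,\qquad x\notin Z\ \Rightarrow\ \tau(\Gamma)\ge(1+\delta)K_0.$$

**Proof.** Let $G$ have as vertices the $N=2^{d+k}$ pairs consisting of a random string and $k$ answer bits. Call a vertex *bad* if the verifier rejects it or if it gives different answers for one address. Join two distinct vertices if one of them is bad or if they give different answers for some address.

An independent set with at least two vertices consists of accepting runs on a common proof, with distinct random strings. Hence $G$ has no independent set larger than $2^{d-1}$ if $x\notin Z$. If $x\in Z$, the runs on a correct proof form an independent set of size $2^d$.

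Put $M=16N^3$. Obtain $G'$ by replacing every vertex with $M$ copies and every edge with a complete bipartite graph. Identify the vertices of $G'$ with $\{0,1\}^\ell$, where $\ell=\log(NM)$. Adjacency in $G'$ can be tested in time polynomial in $|x|$.

Let $\varphi_1,\dots,\varphi_m$, with $m=(2\ell)^4$, be all formulas $(l_1\wedge l_2)\vee(l_3\wedge l_4)$ whose $l_i$ are literals in $\ell$ variables. For disjoint pairs $\{a,a'\}$ and $\{b,b'\}$ of vertices, some $\varphi_j$ is true on $a,a'$ and false on $b,b'$. Indeed, choose $l_1,l_2$ true on $a$ and false on $b,b'$, respectively, and choose $l_3,l_4$ likewise for $a'$.

The circuit $\Gamma$ reads two vertices $a,a'$. If they are not adjacent in $G'$, it produces $*^m$. Otherwise it produces the pattern with $c_j=\varphi_j(a)$ if $\varphi_j(a)=\varphi_j(a')$, and $c_j=*$ if not. Such a circuit can be built in polynomial time. Put
$$K_0=(N-2^d)M+1,\qquad\delta=2^{-k-2}.$$

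The point $(\varphi_j(a))_{j\in[m]}$ extends the patterns of all edges at $a$. Hence $\tau(\Gamma)$ is at most the size of any nonempty vertex cover of $G'$. So $\tau(\Gamma)\le NM$ always holds, and $\tau(\Gamma)\le K_0-1$ if $x\in Z$.

Now let $x\notin Z$, and let $H$ attain $\tau(\Gamma)$. Patterns of disjoint edges have no common extension. The edges whose patterns are extended by one point of $H$ therefore form a star or a triangle, if there are any. Let $S$ contain one centre for each star. Then $|S|\le\tau(\Gamma)$, and at most $3NM$ edges of $G'$ avoid $S$.

Consider the vertices of $G$ with more than $7N^2$ copies outside $S$. They form an independent set, because $(7N^2)^2>3NM$. So there are at most $2^{d-1}$ of them, and
$$\begin{aligned}\tau(\Gamma)\ge|S|&\ge(N-2^{d-1})(M-7N^2)\\&\ge K_0-1+2^{d-1}M-7N^3\\&\ge K_0+2^{d-2}M.\end{aligned}$$
The last step uses $7N^3+1\le M/2\le2^{d-2}M$. Finally, $K_0\le NM$ gives $2^{d-2}M\ge\delta K_0$. □

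We treat two kinds of instances together. An *elementary instance* is a list of elementary automata over any alphabet, and its *measure* is $\sigma=r$. A *binary instance* is a list of binary automata, and its measure is $\sigma=s$. In both cases $1\le\rho\le2^\sigma$, by Lemmas 4 and 6.

**Proposition 16** *For every $Z\in\mathrm{NEXP}$, there is a polynomial $\pi$ with the following property. Given a word $x$ of length $n$ and an integer $\gamma\ge1$, one can compute, in time polynomial in $n+\gamma$, an instance of either kind and an integer $K$ such that*
$$\gamma\le\sigma\le\pi(n)\,\gamma\log(2\gamma),$$
$$x\in Z\ \Rightarrow\ \rho\le K,\qquad x\notin Z\ \Rightarrow\ \rho>2^\gamma K.$$

**Proof.** Take $\Gamma,K_0,\delta$ from Lemma 15. Form $\mathcal L_\Gamma$, with alphabet $T$, and put $K_1=2^DK_0$. Let $t$ be the least power of two with
$$(1+\delta)^t>2^{\gamma+1}t|T|.$$
Then $\gamma\le t=O(\gamma+\log|T|)$. Put $K=2t|T|K_1^t$. Theorems 9 and 13 give
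$$x\in Z\ \Rightarrow\ \rho(\mathcal L_\Gamma^{[t]})\le K_1^t,\qquad x\notin Z\ \Rightarrow\ \rho(\mathcal L_\Gamma^{[t]})\ge(1+\delta)^tK_1^t>2^\gamma K.$$
The list $\mathcal L_\Gamma^{[t]}$ is an elementary instance of measure $t(D+m)$, as required.

For a binary instance, encode the letter $(i,a)$ by $\log t$ bits for $i$, followed by $\lceil\log|T|\rceil$ bits for $a$. By Lemma 7, this does not decrease $\rho$ and multiplies it by at most $2t|T|$. So both implications hold with the same $K$.

An automaton for the encoding of $h_i^{-1}(L)$ stores a state of the three-state automaton for $L$. While reading the first part of a code, it also stores the position and whether the bits so far agree with the code of $i$. While reading the second part, it stores that flag and the bits of the second part. It needs $O(\log t+|T|)$ states. Hence
$$t\le s=O\bigl(t(D+m)(\log t+|T|)\bigr).$$
Since $D$, $m$ and $|T|$ are polynomially bounded in $n$, the bounds on measure and time follow. □

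**Theorem 17** *Deciding $\rho(\mathcal L)\le K$ is NEXP-complete. For every fixed $\varepsilon\in(0,1)$, it is NEXP-hard to approximate $\rho$*

1. *within $2^{r^{1-\varepsilon}}$ on elementary instances, and*
2. *within $2^{s^{1-\varepsilon}}$ on binary instances.*

**Proof.** Membership is Lemma 4. Apply Proposition 16 with $\gamma=(n+2)^a$, where the constant $a$ is so large that $\pi(n)\log(2\gamma)\le\gamma^\varepsilon$ for all $n$. The reduction takes polynomial time, and $\sigma^{1-\varepsilon}\le\gamma^{(1+\varepsilon)(1-\varepsilon)}\le\gamma$. □

A larger choice of $\gamma$ gives a sharper bound against polynomial time, with no unproved hypothesis.

**Theorem 18** *There is a constant $c$ such that, for either kind of instance, no deterministic polynomial-time algorithm approximates $\rho$ within $2^{\sigma/(\log\sigma)^c}$ on all instances of sufficiently large measure $\sigma$.*

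**Proof.** By the time hierarchy theorem, some $Z\in\mathrm{EXP}$ cannot be decided in time $2^{O(n)}$. Let $\pi$ be its polynomial from Proposition 16, and put $c=\deg\pi+2$. Apply that proposition with $\gamma=2^n$. Then $\log\sigma\ge n$, so for large $n$,
$$\frac{\sigma}{(\log\sigma)^c}\le\frac{\pi(n)(n+1)}{n^c}\,\gamma\le\gamma.$$
An algorithm as in the statement would output a number at most $2^\gamma K$ iff $x\in Z$. Building the instance and running the algorithm takes time $2^{O(n)}$, a contradiction. □

For binary instances, only the value of $c$ remains to be determined.

**Proposition 19** *On binary instances, $\rho$ can be approximated in polynomial time within $2^{O(s(\log\log s)^2/\log s)}$.*

**Proof.** Number the states of each automaton consecutively from $1$, delete repeated automata, and output $\prod_j(n_j+1)$ over the remaining ones. By Lemma 4, this number is at least $\rho$. As $\rho\ge1$, it suffices to bound its logarithm.

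Let $s$ be large and $\nu=\lfloor\log s/(10\log\log s)\rfloor$. There are at most $(\nu+1)^{5\nu}\le\sqrt s$ binary automata with at most $\nu$ states. They contribute at most $\sqrt s\log(\nu+1)$. Since $\log(n+1)/n$ decreases with $n$, all other automata together contribute at most $s\log(\nu+1)/\nu$. □

## 7 A fixed number of languages

We need two results about a graph $G$ with $\nu$ vertices.

- Zuckerman [23] proved that, for every fixed $\eta\in(0,1/2)$, it is NP-hard to tell $\chi(G)\le\nu^\eta$ from $\chi(G)\ge\nu^{1-\eta}$.
- Lovász [17] proved that $\chi(G)$ is at most $1+\ln\nu$ times the fractional chromatic number. By linear programming duality, some probability distribution on the vertices therefore gives every independent set mass at most $(1+\ln\nu)/\chi(G)$.

As in [5], we take a graph power before the reduction, so that the cost of encoding becomes negligible.

**Theorem 20** *Fix $r\ge1$ and $\varepsilon\in(0,1/2)$. Given $n$ and $r$ binary automata with at most $n$ states each, it is NP-hard to tell $\rho\le n^\varepsilon$ from $\rho\ge n^{r-\varepsilon}$. This holds even if all the languages are finite.*

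**Proof.** Let $G=(V,E)$ have $\nu$ vertices, and let $k$ be a constant chosen below. Constants in $O(\cdot)$ may depend on $k$ and $r$. We first use an alphabet of $O(\nu^2)$ letters of three sorts:

- *vertex letters* $v\in V$;
- *edge letters* $(i,v_0,v_1)$ with $i\in[k]$ and $\{v_0,v_1\}\in E$;
- *pair letters* from $V\times V$.

Split a word $x\in V^{kr}$ into blocks $x^1,\dots,x^r\in V^k$. The language $L_j$ consists of all words
$$x\,(i,v_0,v_1)\,(y_1^0,y_1^1)\cdots(y_k^0,y_k^1) \tag{2}$$
such that, for some $b\in\{0,1\}$, we have $x_i^j=v_b$ and $x^j=y^b$. Here $y^b=y_1^b\cdots y_k^b$. The bit $b$ is unique, since $v_0\ne v_1$. An automaton for $L_j$ stores the position, the block $x^j$ and the bit $b$, so $O(\nu^k)$ states suffice.

*Lower bound.* Suppose that $x,z\in V^{kr}$ have adjacent vertices in position $i$ of block $j$. Append the edge letter $(i,x_i^j,z_i^j)$. The pair letters with $y^0=x^j$ and $y^1=z^j$ complete both words to members of $L_j$. Those with $y^0=y^1=x^j$ complete only the first. So $x$ and $z$ conflict.

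Every conflict-free subset of $V^{kr}$ therefore lies in a product of $kr$ independent sets. Under the product of $kr$ copies of the distribution above, such a set has mass at most $((1+\ln\nu)/\chi(G))^{kr}$. Hence
$$\rho(L_1,\dots,L_r)\ge\left(\frac{\chi(G)}{1+\ln\nu}\right)^{kr}.$$

*Upper bound.* Fix an optimal colouring of $G$. If $u$ is a prefix of a word of the shape (2), let $f(u)$ record its length, the sequence of colours of its vertex letters, and its edge letter if present. Give all other words one further value. This is a distinguishing function with $O(\nu^2\chi(G)^{kr})$ values.

Suppose $f(u)=f(u')$ and $uw,u'w\in L_j$. These two words have the same edge letter and the same colours. As $v_0$ and $v_1$ have different colours, the words have the same bit $b$. There are two cases.

1. If $u$ contains no pair letter, then $w$ contains all of them, so $uw$ and $u'w$ have the same $j$th block. Thus $u$ and $u'$ differ only in vertex letters outside block $j$, and $u^{-1}L_j=u'^{-1}L_j$.
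2. If $u$ contains $\ell\ge1$ pair letters, then $w$ shows that the two $j$th blocks agree in their last $k-\ell$ positions. Both quotients consist of the sequences of $k-\ell$ pair letters whose $b$-entries spell these positions.

So $f$ is admissible.

*Parameters.* Encode the letters by binary words of the least possible common length. Each automaton then has $O(\nu^{k+2})$ states, which is at most $n:=\nu^{k+3}$ for large $\nu$. By Lemma 7, $\rho$ does not decrease and grows by a factor $O(\nu^2)$ at most. Put $\eta=\varepsilon/(4r)$. For large $\nu$, we obtain
$$\chi(G)\le\nu^\eta\ \Rightarrow\ \rho\le\nu^{5+\eta kr},\qquad\chi(G)\ge\nu^{1-\eta}\ \Rightarrow\ \rho\ge\nu^{(1-2\eta)kr}.$$
If $k$ is large enough, the first bound is at most $n^\varepsilon$ and the second is at least $n^{r-\varepsilon}$. □

**Corollary 21** *The decision versions of Problem 1($r$), for each fixed $r\ge1$, and of Problem 2 are NP-complete, already for finite languages over two letters.*

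**Proof.** For Problem 1($r$), combine Lemma 4 and Theorem 20. Problem 2 with constant $f$ is Problem 1(1). For membership of Problem 2 in NP, note that $n+1$ values suffice for $g$ when $L$ has an $n$-state automaton. Guess $g$ and test $f\times g$ as in Lemma 4. □

## 8 Discussion

The product proposed in [9] can be much larger than necessary. Nevertheless, over two letters, its worst-case guarantee (after repeated automata are deleted) is optimal among polynomial-time estimates, up to a polylogarithmic factor in the exponent. The elementary instances show where the difficulty lies. Each language needs just one bit, and all the hardness comes from sharing these bits.

Our results also limit the incremental training suggested in [9]. Suppose that the languages are treated one after another, and that Problem 2 is solved optimally each time. The outcome is a product $g_1\times\dots\times g_r$ with $|g_j|\le n_j+1$. All such products can be enumerated, tested and measured in exponential time. By Theorem 17, unless EXP = NEXP, there are infinitely many elementary instances on which even the best admissible product of this form exceeds the optimum by a factor greater than $2^{r^{1-\varepsilon}}$. No order of the languages and no rule for breaking ties avoids this loss.

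By Lemma 6, the results for elementary instances can also be read without reference to learning. They apply to finding a smallest transition structure that separates each of $r$ pairs of disjoint regular languages, where every pair may use its own set of final states.

Three questions remain open here. What is the correct exponent of the logarithm, between Theorem 18 and Proposition 19? Can elementary instances be approximated within $2^{o(r)}$ in polynomial time? Does the problem remain NEXP-hard for two-state automata?
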